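# Local Graph Clustering with Node Attributes of Unknown Direction: Sharp Limits on Signal and Dimension for Sparse Random Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery guarantees for weighted flow diffusion assume an attribute signal of $\omega(\sqrt{\log n})$ and an effective attribute dimension of $O(\log n)$. We ask how far any local algorithm can relax these two conditions. We study a random cluster of $k$ nodes with constant mean internal degree $a>1$, inside a random graph with constant mean degree $c=a^\theta$, where $\theta>2$, on $n\ge k^{\theta+1}$ nodes. Attributes are standard Gaussian in $\mathbb R^d$. Inside the cluster they are shifted by a vector of known constant length $\mu$ and unknown direction.

The number of node queries needed to find a constant fraction of the cluster from one seed is governed by a constant $\mu_c>0$.

- Let $\mu>\mu_c$ and $d=k^{\gamma+o(1)}$. The number is $O(k)$ if $\gamma<1/\theta$, and $k^{\theta\min(\gamma,1/2)+o(1)}$ otherwise.
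- Let $0<\mu<\mu_c$. If $d=o(\log k)$, the number is $k^{\kappa(\mu)+o(1)}$, for an exponent $1<\kappa(\mu)<\theta/2$ that we characterize. If $d=\omega(\log k)$, it is $k^{\theta/2+o(1)}$, the same as without attributes.

When $c\le a^3/e$, we have exactly $\mu_c^2=\lambda-1-\log\lambda$ with $\lambda=a^2/c$. The lower bounds hold for all adaptive algorithms. The matching algorithms know the scalar parameters and may use time exponential in $d$.

## 1 Introduction

A local clustering method starts at a seed and tries to find the seed's cluster while reading little else. This is hard when most edges leave the cluster, because an unguided search soon spends nearly all of its effort outside. Node attributes can guide the search. Yang and Fountoulakis [YF23] proved that they do so for flow diffusion with Gaussian kernel weights, under a contextual random model.

Their standing assumption has two parts. The signal-to-noise ratio of the attributes is $\omega(\sqrt{\log n})$, and their effective dimension is $O(\log n)$. Together these make every internal edge distinguishable from every boundary edge. A search might succeed with much less, by accumulating weak evidence over many nodes. But the method of [YF23] is not told the cluster's mean attribute, and an algorithm in that position faces a circular task. It needs cluster nodes to learn the mean, and it needs the mean to find cluster nodes.

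### 1.1 Our contributions

We work with a constant-degree instance of the model of [YF23], with Gaussian noise and an Erdős–Rényi background. Degrees have the same limiting law inside and outside the cluster. In the notation of the abstract, the query complexity is as follows, with exponents exact up to $o(1)$.

| Dimension | $\mu<\mu_c$ | $\mu>\mu_c$ |
|---|---|---|
| $d=o(\log k)$ | $k^{\kappa(\mu)}$ | $O(k)$ |
| $\log k\ll d\le k^{1/\theta-\Omega(1)}$ | $k^{\theta/2}$ | $O(k)$ |
| $k^{1/\theta}\le d\le\sqrt k$ | $k^{\theta/2}$ | $d^{\theta}$ |
| $d\ge\sqrt k$ | $k^{\theta/2}$ | $k^{\theta/2}$ |

On this instance, therefore, the signal can be lowered to a constant and the dimension raised to a power of $k$, while the number of queries stays linear. Neither $\mu_c$ nor the power $1/\theta$ can be improved by any algorithm. Below $\mu_c$, logarithmic dimension is the true limit on the usefulness of attributes. We also show that signal of order $\sqrt{\log n}$ is necessary on some instances with growing degrees.

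Our lower bounds apply to the model of [YF23], since our instance is a special case. Our upper bounds show that they are tight on this instance. They do not cover the arbitrary backgrounds and sub-Gaussian noise allowed in [YF23]. Also, a constant-degree cluster is disconnected, so we recover a set as large as its 2-core and not the whole cluster.

### 1.2 Previous work

Statistical guarantees for local clustering began with [HFM21]. They were extended to attributes in [YF23] and to noisy labels in [BFY24]. The recent method of [SGP26] recovers a cluster when a learned metric separates it. These are sufficient conditions for particular algorithms.

Birthday collisions have been used for algorithms and lower bounds on bounded-degree graphs since [GR02]. Kapralov and Kochetkova [KK26] decide whether two nodes share a cluster in nearly square-root time, with an arbitrary background. They require small outer conductance and use no attributes. Here the conductance may be close to 1. The query bounds of [BMOT26] concern recovery of a whole partition through a noisy oracle.

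The closest thresholds are those for belief propagation with one hidden community [Mon15, HWX18], especially the version with side information [SN18]. Our second-moment recursion is of the kind found there. In those papers the side information has a known law, and "local" means that each node is classified from a ball around it. They do not bound the cost of adaptive search from a seed.

Several of our tools are borrowed.

- Bounding search cost by fractional moments comes from sequential decoding [JB67, Ari96].
- Likelihood martingales for a signal hidden in a tree appear in [ACHZ08]. The path decomposition is the standard one of [LPP95].
- The second-moment method for mixtures is classical. The expression $\sqrt{2\log c}-\sqrt{2\log a}$ below is the sparse mixture boundary of [Ing97, DJ04].

We know of no earlier determination of how the cost of seeded clustering depends on attribute signal and dimension.

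## 2 Local queries and likelihood-guided clustering

We first describe the access model and a random tree that approximates what a local search sees. We then give the algorithms.

### 2.1 Notations and likelihood ratios on a tree

A *query* at a node $v$ returns its attribute $X_v\in\mathbb R^d$ and its list of neighbors. A node is *seen* if it is the seed, has been queried, or has appeared in such a list. Algorithms may be adaptive and randomized, and they may query unseen nodes. They must query every node that they output. For an output with F1 score bounded away from zero, this convention adds only $O(k)$ queries.

Logarithms are natural. For $1<a<c$, put
$$\eta=a/c,\qquad \lambda=a^2/c,\qquad \theta=\log c/\log a .$$
Let $\mathcal T$ be a Galton–Watson tree with Poisson$(c)$ offspring, and write $|v|$ for the depth of $v$. Keep each edge independently with probability $\eta$, and let $\xi$ be the component of the root. We call its nodes *planted*. A planted node has independent Poisson$(a)$ and Poisson$(c-a)$ numbers of planted and unplanted children.

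Give each node a scalar $x_v$. Under $\mathbb P_0$ the scalars are independent $N(0,1)$. Under $\mathbb P_1$ those in $\xi$ are shifted by $\mu$. With $\ell(x)=e^{\mu x-\mu^2/2}$, define, for $|v|\le h$,
$$L_h=\mathbb E_\xi\prod_{v'\in\xi,\ |v'|<h}\ell(x_{v'}),\qquad W_{v,h}=\mathbb E_\xi\Big[\prod_{v'\in\xi,\ |v'|<h}\ell(x_{v'})\ \Big|\ v\in\xi\Big].$$
Here $\mathbb E_\xi$ averages over $\xi$ only. Thus $L_h$ is the likelihood ratio of the first $h$ levels, and $W_{v,h}$ is the same ratio given that $v$ is planted. We have $L_0=1$ and
$$L_{h+1}=\ell(x_{\rm root})\prod_{i}\big(1-\eta+\eta L_h^{(i)}\big),\tag{1}$$
where $i$ ranges over the subtrees of the root's children. Our results are expressed through
$$\Lambda_h(t)=c\eta^t\,\mathbb E_0L_h^t,\qquad \Lambda(t)=\sup_h\Lambda_h(t)\in(0,\infty],\qquad t\ge1 .$$

### 2.2 Local clustering by filtering and collisions

A *filter* has constant parameters $(h,z,B)$. Applied to a tree, it selects the nodes $v$ of depth $h$ with $\eta^hW_{v,h}\ge z$. It selects nothing if more than $B$ nodes have depth at most $h$.

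Algorithm 1 applies a filter repeatedly until different branches meet. In a large sparse random graph such meetings occur only inside the cluster, so they supply certified new seeds.

> **Algorithm 1: Growth by collisions**
>
> **Input:** a list $U$ of seen, unqueried nodes, a unit vector $w$, a filter, and constants $m_0,\epsilon_0,r_1$.
>
> 1. Set $m\gets m_0$.
> 2. While $m<\epsilon_0k$ and $U\neq\emptyset$:
>    - (a) Call `expand`$(v)$ for each $v\in U$ in turn. Replace $U$ by the union of the results.
>    - (b) If at least $2m$ unqueried nodes have two or more queried neighbors, let $U$ consist of $2m$ of them and double $m$.
> 3. Query all nodes within distance $r_1$ of $U$.
> 4. Return the queried nodes that lie on a cycle of revealed edges.
>
> `expand`$(v)$: Search breadth first from $v$, querying the nodes of depth less than $h$. The children of a node are its unqueried neighbors. Return $\emptyset$ as soon as a child was already seen or the search contains more than $B$ nodes. Otherwise return the nodes that the filter selects, using the scalars $\langle X_{v'},w\rangle$.

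Algorithm 2 supplies the direction $w$. It uses a test of depth $h'=O(\log\log k)$, constructed in Lemma C.4. Planted nodes pass this test with constant probability, and other nodes almost never do.

> **Algorithm 2: Learning the direction**
>
> **Input:** a list $U'$ of seen, unqueried nodes and a finite net $\mathcal N$ of unit vectors.
>
> 1. Set $H=\lceil\log_a(d\log k)\rceil$. Explore breadth first below $U'$ to depth $H+h'$.
> 2. For each $w\in\mathcal N$, let $S_w$ be the set of depth-$H$ nodes that pass the test with scalars $\langle X_v,w\rangle$.
> 3. For a largest set $S_w$, return $\sum_{v\in S_w}X_v$ scaled to unit length.

## 3 Sharp limits under the contextual random graph model

**Definition 3.1 (Degree-matched contextual model).** Let $K$ be a uniformly random $k$-subset of $\{1,\dots,n\}$ containing the seed, where $n\ge 2k$. Edges are drawn independently. Their probability is $a/k$ inside $K$, $(c-a)/(n-k)$ across its boundary, and $c/(n-k)$ outside $K$. The attributes are
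$$X_v=\mu u\,\mathbf 1\{v\in K\}+Z_v,$$
where $u\in\mathbb R^d$ is a unit vector and the $Z_v$ are independent $N(0,I_d)$. Algorithms know all the parameters except $u$ and $K$.

In the notation of [YF23], this model has $\hat\mu=\mu$, $\hat\sigma=1$ and effective dimension $d$. We also call the nodes of $K$ planted.

**Assumption 3.2.** The numbers $a>1$, $c>a^2$ and $\mu\ge0$ are fixed, $k\to\infty$, and $n\ge k^{\theta+1}$.

The condition $c>a^2$ is equivalent to $\lambda<1$ and to $\theta>2$. It places the model below the Kesten–Stigum bound.

Let $\zeta>0$ solve $\zeta=1-e^{-a\zeta}$, and let $\psi=\psi(a)=\mathbb P(\mathrm{Poisson}(a\zeta)\ge2)$. These are the limiting fractions of $K$ in its giant component and in its 2-core. Both exceed $0.999$ when $a\ge10$. We use the following terms.

- $N$ queries *suffice* if, for every $\epsilon>0$, some algorithm making $O_\epsilon(N)$ queries has this guarantee. For every $u$ and all large $k$, with probability at least $\zeta-\epsilon$, it returns a subset of $K$ of size at least $(\psi-\epsilon)k$.
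- $N$ queries *fail* if, for uniformly random $u$, every algorithm making $N$ queries visits fewer than $\sqrt k$ nodes of $K$ with probability $1-o(1)$. To visit a node means to query it.
- The *query exponent* is $\kappa$ if, for every $\epsilon>0$, $k^{\kappa+\epsilon}$ queries suffice and $k^{\kappa-\epsilon}$ queries fail.

Define the critical signal by
$$\mu_c=\sup\{\mu\ge0:\ \Lambda(t)\le1\text{ for some }t\in(1,2]\}.$$

**Lemma 3.3.** Let $a>1$ and $c>a^2$. Then $0<\mu_c<\infty$. For $\mu<\mu_c$ there is a $t_*\in(1,2)$ such that $\Lambda>1$ on $[1,t_*)$, $\Lambda(t_*)=1$, and $\Lambda<1$ immediately to the right of $t_*$. The number
$$\kappa(\mu)=\frac{t_*}{2(t_*-1)}$$
satisfies $\kappa(0)=\theta/2$, and $1<\kappa(\mu)<\theta/2$ for $0<\mu<\mu_c$.

**Theorem 3.4 (Attributes above the critical signal).** Under Assumption 3.2, let $\mu>\mu_c$ and $d=k^{\gamma+o(1)}$.

1. If $\gamma<1/\theta$, then $k$ queries suffice.
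2. If $\gamma\ge1/\theta$, then the query exponent is $\theta\min(\gamma,1/2)$.

The exponent is also $\theta/2$ for any $d\ge\sqrt k$. The lower bounds remain valid if $\mu$ grows, provided that $\mu=k^{o(1)}$.

The exponent has a simple explanation. An unguided search needs $M^\theta$ queries to visit $M$ planted nodes. It can start using the attributes when $M$ reaches $d$, and it can start using collisions when $M$ reaches $\sqrt k$. The lower bound shows that no adaptive strategy avoids this first stage.

**Theorem 3.5 (Attributes below the critical signal).** Under Assumption 3.2, let $\mu<\mu_c$.

1. If $d=o(\log k)$, then the query exponent is $\kappa(\mu)$. The lower bound holds for every $d$, even if the algorithm is given $u$.
2. If $d=\omega(\log k)$, then the query exponent is $\theta/2$.

In low dimension one can afford to try every direction in a net. Part 2 shows that beyond logarithmic dimension no strategy gains a power of $k$ from the attributes.

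Although $\mu_c$ is defined through a recursion on distributions, it is often explicit.

**Proposition 3.6 (Value of the critical signal).** Let $a>1$.

1. If $a^2<c\le a^3/e$, then $\mu_c^2=\lambda-1-\log\lambda$.
2. If $c\ge e^3a^4$, then
$$\sqrt{2\log(ec)}-\sqrt{2\log(ea)}\ \le\ \mu_c\ \le\ \sqrt{2\log c}-\sqrt{2\log a}.$$
Moreover, $\kappa(\mu)\ge\frac14\sqrt{\log(ec)/\log(ea)}$ for every $\mu<\mu_c$.

Part 1 is exact at finite degrees. Part 2 shows that the transition can be discontinuous. For suitable constant degrees, the cost exceeds $k^{100}$ at every $\mu<\mu_c$, while in low dimension it is $O(k)$ at every $\mu>\mu_c$.

**Corollary 3.7 (False positives of flow diffusion).** Suppose that one of the theorems gives a query exponent $\kappa>1$, and fix $\epsilon>0$. Let $u$ be uniform. Run the clustering algorithm of [YF23] with any prescribed kernel, source mass and number of iterations, and with unit or degree capacities. With probability $1-o(1)$, its output contains fewer than $\sqrt k$ nodes of $K$ or has more than $k^{\kappa-\epsilon}$ nodes.

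Finally, the signal assumption of [YF23] cannot be lowered below order $\sqrt{\log n}$ throughout their model.

**Proposition 3.8 (Growing degrees).** In Definition 3.1, take $k=c=\lceil n^{1/20}\rceil$, $a=2\log k$ and $\mu\le\sqrt{(\log n)/20}$. Then $n^{1/3}$ queries fail, even if $u$ is given.

In this example $K$ is connected with high probability, and its volume is only of order $n^{1/10}$.

## 4 Numerical examples

The table evaluates the formulas of Section 3. It does not report simulations.

| $a$ | $c$ | Conductance $1-\eta$ | $\mu_c$ | Critical dimension $k^{1/\theta}$ | Cost without attributes |
|---|---|---|---|---|---|
| 10 | 200 | 0.95 | 0.44 | $k^{0.435}$ | $k^{1.15}$ |
| 20 | 2000 | 0.99 | 0.90 | $k^{0.394}$ | $k^{1.27}$ |
| 100 | $10^5$ | 0.999 | 1.18 | $k^{0.4}$ | $k^{1.25}$ |

In the first row, 95% of a typical cluster node's edges leave the cluster. A shift of half a standard deviation still permits recovery with $O(k)$ queries. We have not optimized the hidden constant, which may be very large.

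## 5 Conclusion and future work

For a sparse degree-matched cluster, we have determined how much attribute signal local recovery needs and how many dimensions it tolerates. Two boundary cases remain open: $\mu=\mu_c$, and $d=\Theta(\log k)$ with $\mu<\mu_c$. We do not know whether Algorithm 2 can be replaced by a polynomial-time procedure with the same number of queries. Matching upper bounds for arbitrary backgrounds are also open.

## Appendix A: Moments of the likelihood ratio

Let $\mathcal T_j$ consist of a path $v_0,\dots,v_j$ from the root, with an independent copy of $\mathcal T$ rooted at each $v_i$. A Poisson$(c)$ variable $D$ satisfies $\mathbb E[Df(D-1)]=c\,\mathbb Ef(D)$. Applying this once per generation gives, for nonnegative functions $f$ of an unordered tree with a marked node,
$$\mathbb E\sum_{|v|=j}f(\mathcal T,v)=c^j\,\mathbb Ef(\mathcal T_j,v_j).\tag{2}$$
Given $v_j\in\xi$, the whole path is planted and $W_{v_j,h}$ factors over the $j+1$ copies. Hence, for $j\le h$ and $f\ge0$,
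$$\mathbb E_0\sum_{|v|=j}f(W_{v,h})=c^j\,\mathbb Ef(L'_hL'_{h-1}\cdots L'_{h-j}),\tag{3}$$
where the $L'_i$ are independent and $L_i'$ has the $\mathbb P_0$-law of $L_i$.

Put $g(t)=c\eta^te^{t(t-1)\mu^2/2}$ and $\phi_t(x)=(1+x)^t-1-tx$. Equation (1), the Poisson generating function and $\mathbb E_0L_h=1$ give
$$\Lambda_{h+1}(t)=g(t)\exp\big(c\,\mathbb E_0\phi_t(\eta(L_h-1))\big).\tag{4}$$
We use four consequences.

**(A1)** By induction each $\Lambda_h$ is finite. It is therefore smooth and log-convex, and $\Lambda_h(1)=a$. Since $L_h$ is a $\mathbb P_0$-martingale, $\Lambda_h(t)$ is nondecreasing in $h$.

**(A2)** If $\lambda<1$, then $\Lambda(2)\le1$ when $\mu^2\le\lambda-1-\log\lambda$, and $\Lambda(2)=\infty$ otherwise.

Indeed, $\Lambda_0(2)=\lambda$ and $\Lambda_{h+1}(2)=z_0e^{\Lambda_h(2)}$, where $z_0=\lambda e^{\mu^2-\lambda}$. If $z_0\le1/e$, the iterates stay at most 1. If $z_0>1/e$, the equation $x=z_0e^x$ has no solution, so they diverge.

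**(A3)** We have $\Lambda\ge g$. If $t\in(1,2]$ and $g(t)\le1/e$, then $\Lambda(t)\le eg(t)$.

The first claim holds because $\phi_t\ge0$. For the second, note that $\phi_t(\eta x)\le\eta^t\phi_t(x)$ for $x>-1$. Both sides vanish to first order at 0, and their second derivatives are ordered because $1+\eta x\ge\eta(1+x)$. As $\mathbb E_0\phi_t(L_h-1)\le\mathbb E_0L_h^t$, equation (4) gives $\Lambda_{h+1}(t)\le g(t)e^{\Lambda_h(t)}$. Now induct, starting from $\Lambda_0(t)\le g(t)$.

**(A4)** Writing the signal as a superscript, $\Lambda^\mu(t)\le e^{-t(t-1)(\mu'^2-\mu^2)/2}\Lambda^{\mu'}(t)$ for $\mu<\mu'$.

To see this, multiply each scalar by $\mu/\mu'$ and add independent Gaussian noise to restore unit variance. This turns signal $\mu'$ into signal $\mu$. So $L_h^\mu$ is distributed as a conditional expectation of $L_h^{\mu'}$. Apply Jensen's inequality in (4).

## Appendix B: Proofs

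The standard facts (F1)–(F5) and the technical lemmas used here are in Appendix C.

### B.1 Proof of Lemma 3.3

By (A2), $\mu_c^2\ge\lambda-1-\log\lambda>0$. For $t>1$,
$$g(t)\le1\iff\frac{\mu^2}2\le\frac{\log c}{t}-\frac{\log a}{t-1}.\tag{5}$$
Together with (A3), this gives $\mu_c^2\le2\log c$.

If $\mu<\mu_c$, then (A4) gives a $t_1\in(1,2]$ with $\Lambda(t_1)<1$. On $[1,t_1]$, the function $\Lambda$ is a supremum of continuous convex functions and is finite at both ends. It is therefore convex, finite and lower semicontinuous there, and hence continuous. Since $\Lambda(1)=a>1$, it crosses 1 exactly once in this interval, at a point $t_*<2$.

We have $c\eta^t=1$ exactly at $t=\theta/(\theta-1)$. If $\mu=0$, then $\Lambda(t)=c\eta^t$, so $\kappa(0)=\theta/2$. If $\mu>0$, then $c\eta^{t_*}<g(t_*)\le1$. So $t_*>\theta/(\theta-1)$ and $\kappa(\mu)<\theta/2$. ∎

### B.2 Proof of the lower bounds in Theorems 3.4 and 3.5

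A *tree algorithm* starts at the root of $\mathcal T$ and may query any child of a queried node. A query at $v$ reveals its children and $X_v=\mu u\mathbf 1\{v\in\xi\}+Z_v$. Let $S$ be the queried set, with $|S|\le N$ and $N\ge2$. Under $\mathbb P_0$, all attributes are pure noise.

**Lemma B.1 (Searching the tree).**

1. For any $1<a<c$, if $\Lambda(t)<1$, then
$$\mathbb E|S\cap\xi|\le\frac{(cN)^{1-1/t}}{1-\Lambda(t)},$$
even if $u$ is known.
2. Let $\lambda<1$ and $\Lambda(t)<1$, and let $u$ be uniform and unknown. Then, with $C=C(a,c,\mu,t)$,
$$\mathbb E|S\cap\xi|\le CN^{1/\theta}\exp(C\log^2N/d).$$
3. Let $\lambda<1$ and $\epsilon>0$, and let $u$ be uniform and unknown. There are $\delta,C>0$, depending only on $a,c,\epsilon$, such that every positive integer $M$ with $\mu^4M\le\delta d$ satisfies
$$\mathbb E\min(M,|S\cap\xi|)\le CN^{1/\theta+\epsilon}.$$

*Proof of part 1.* All queried nodes have depth less than $N$. Let $W_v^u$ be $W_{v,N}$ computed from the scalars $\langle X_{v'},u\rangle$. Given $\mathcal T$, a node $v$ is planted with probability $\eta^{|v|}$. Changing measure separately for each $v$ gives, for fixed $u$,
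$$\mathbb E|S\cap\xi|=\mathbb E_0\sum_{v\in S}\eta^{|v|}W_v^u.\tag{6}$$
Let $m_t=\sup_h\mathbb E_0L_h^t=\Lambda(t)/(c\eta^t)\le c^{t-1}$. By (3),
$$\mathbb E_0\sum_{|v|=j}(W_v^u)^t\le c^jm_t^{j+1}.\tag{7}$$
Apply Hölder's inequality to the expectation and the sum together. For every integer $J\ge0$, this gives
$$\mathbb E_0\sum_{v\in S,\ |v|\ge J}\eta^{|v|}W_v^u\le N^{1-1/t}\left(\frac{m_t\Lambda(t)^J}{1-\Lambda(t)}\right)^{1/t}.\tag{8}$$
Take $J=0$.

*An estimate for parts 2 and 3.* Suppose that variables $V_v\ge0$ satisfy $\mathbb E_0\sum_{|v|=j}V_v^2\le D(cG)^j$ for all $j$, where $1\le G<1/\lambda$. The expected number of queried nodes at depth $j$ is at most $\min(N,c^j)$. By Cauchy–Schwarz,
$$\mathbb E_0\sum_{v\in S}\eta^{|v|}V_v\le\sum_{j\ge0}\eta^j\sqrt{\min(N,c^j)\,D(cG)^j}=O\Big(\sqrt D\,N^{\frac1\theta+\frac{\log G}{2\log c}}\Big).\tag{9}$$
The last step holds because the terms grow with ratio $a\sqrt G>1$ up to $j=\log_cN$, and then decay with ratio $\sqrt{\lambda G}<1$.

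*Proof of part 2.* We average (6) over $u$. Under $\mathbb P_0$, the set $S$ does not depend on $u$. We split the sum into three pieces.

First, choose $J=O(\log N)$ so that (8) is at most 1. This handles all depths $j\ge J$.

Second, choose a cutoff $z\ge1$ with $\log z=O(\log N)$ and $z^{1-t}\sum_{j<J}a^jm_t^{j+1}\le1$. By (7), the terms with $|v|<J$ and $W_v^u>z$ contribute at most 1.

It remains to handle $f_v^u=W_v^u\mathbf 1\{W_v^u\le z\}$. Put $V_v=\mathbb E_uf_v^u$, and set $V_v=0$ for $|v|\ge N$. Condition on $\mathcal T$. Then $f_v^u$ is a fixed function of the standard Gaussian vector $(\langle X_{v'},u\rangle)_{|v'|<N}$. It takes values in $[0,z]$ and has mean at most 1.

For two directions with $r=\langle u,u'\rangle$, the corresponding Gaussian vectors are $r$-correlated. Hypercontractivity (F1) gives
$$\mathbb E_0[f_v^uf_v^{u'}\mid\mathcal T]\le\|f_v^u\|_{1+|r|}^2\le z^{2|r|}.$$
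Averaging over independent $u,u'$ and using (F2), we get $\mathbb E_0[V_v^2\mid\mathcal T]\le2e^{2\log^2z/d}$. Apply (9) with this value of $D$ and with $G=1$.

*Proof of part 3.* Modify the model so that only the first $M$ queried planted nodes receive the shift $\mu u$. This does not change the law of $\min(M,|S\cap\xi|)$.

Condition on $\mathcal T$ and on the algorithm's random bits. For fixed $(\xi,u)$, the sequence of replies has $\mathbb P_0$-density
$$R_{\xi,u}=\prod\ell(\langle X_v,u\rangle),$$
where the product is over the first $M$ queried nodes of $\xi$, or all of them if there are fewer. Let $V_v$ be the average of $R_{\xi,u}$ over $u$ and over $\xi$ conditioned on $v\in\xi$. As in (6),
$$\mathbb E\min(M,|S\cap\xi|)\le\mathbb E_0\sum_{v\in S}\eta^{|v|}V_v.$$

Fix two pairs $(\xi,u)$ and $(\xi',u')$. Put $r=\langle u,u'\rangle$ and $y=\min(M,|\xi\cap\xi'|)$. Each query contributes zero, one or two factors to $R_{\xi,u}R_{\xi',u'}$, and which factors it contributes is determined before the reply. The conditional mean of the contribution is $e^{\mu^2r}$ if there are two factors, and 1 otherwise. Two factors occur at most $y$ times. Dividing each contribution by its conditional mean gives a martingale with mean 1, so
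$$\mathbb E_0[R_{\xi,u}R_{\xi',u'}\mid\mathcal T]\le e^{\mu^2|r|y}.$$
By (F2), the average of this over $u,u'$ is at most
$$2e^{\mu^4y^2/(2d)}\le2e^{\delta|\xi\cap\xi'|/2}.$$

For independent $\xi,\xi'$, the intersection is the root's component when edges are kept with probability $\eta^2$. Conditioning both sets to contain $v$ just forces the edges on the path to $v$ to be kept. On $\mathcal T_j$, the intersection therefore consists of $j+1$ independent Galton–Watson trees with Poisson$(\lambda)$ offspring. Let $Y$ be the size of one such tree, and put $G=\mathbb Ee^{\delta Y/2}$. Then (2) gives
$$\mathbb E_0\sum_{|v|=j}V_v^2\le2G(cG)^j.$$
Since $\lambda<1$, (F4) shows that $G\to1$ as $\delta\to0$. Apply (9) with $\delta$ small. ∎

We now pass to the graph. Let $N\le k^{\theta/2}$ and $M=o(\sqrt k)$. By Lemma C.1, $N$ queries fail provided that tree algorithms have $|S\cap\xi|<M$ with probability $1-o(1)$. In each case below, this follows from Lemma B.1 and Markov's inequality. Fix a small $\epsilon>0$.

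- *Theorem 3.5, part 1.* Let $N=k^{\kappa(\mu)-\epsilon}$, and take $t>t_*$ close to $t_*$. Part 1 gives $\mathbb E|S\cap\xi|\le k^{1/2-\Omega(1)}$.
- *Theorem 3.5, part 2.* Let $N=k^{\theta/2-\epsilon}$. Since $\log^2N/d=o(\log k)$, part 2 gives $\mathbb E|S\cap\xi|\le k^{1/2-\epsilon/\theta+o(1)}$.
- *Theorem 3.4.* Put $\gamma'=\min(\gamma,1/2)$, or $\gamma'=1/2$ whenever $d\ge\sqrt k$. Let $N=k^{\theta\gamma'-\epsilon}$ and $M=\lceil k^{\gamma'-\epsilon/(2\theta)}\rceil$. If $\mu\le k^{o(1)}$, then $\mu^4M=o(d)$. Part 3, with a small enough error in its exponent, gives $\mathbb E\min(M,|S\cap\xi|)=o(M)$. ∎

### B.3 Proof of the upper bounds in Theorems 3.4 and 3.5

All algorithms in this subsection query only seen nodes and are cut off after at most $N_0=k^{\theta/2+1/4}$ queries. Thus Lemma C.2, with its events (E1)–(E3), applies. In particular, every revealed cycle lies in $K$ with probability $1-o(1)$. Write $\kappa_\tau=\tau/(2\tau-2)$.

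**Lemma B.2 (Growth).** Under Assumption 3.2, suppose that $\Lambda>1$ on $[1,\tau]$, where $\tau\in(1,2]$ and $\kappa_\tau<\theta/2+1/4$. For every $\epsilon>0$ there are a filter and constants $\epsilon_0,\epsilon_1,r_1$ such that the following holds for every sufficiently large constant $m_0$ and every constant $C_1$.

Call the start of Algorithm 1 *valid* if at most $\sqrt k$ planted nodes have been queried and
$$|U|\le C_1,\qquad |U\cap K|\ge m_0,\qquad \|w-u\|\le\epsilon_1.$$
Except on an event of probability $\epsilon+o(1)$, a valid start leads to $O(k^{\kappa_\tau})$ queries and an output of size at least $(\psi-\epsilon)k$.

*Proof.* **Constants.** Lemma C.3 gives a filter whose means $\alpha,\beta$ satisfy $\alpha>1$ and $\max(\alpha,\beta)<\alpha^{2\kappa_\tau}$. Choose $A\in(1,\alpha)$ and $\rho\in(0,2\kappa_\tau)$ with $A^\rho>\max(\alpha,\beta)$. Choose $D\ge1$ with $D\alpha+B<DA^\rho$. Then take $\epsilon_1$ so small that $\delta=B^2(2a+\mu)\epsilon_1$ satisfies
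$$\alpha-\delta>A,\qquad D(\alpha+\delta)+B\le DA^\rho,\qquad \beta+\delta+D\delta\le A^\rho.\tag{10}$$
We also require $(1-\epsilon_1)a>1$ and $(1-\epsilon_1)\psi((1-\epsilon_1)a)>\psi-\epsilon/2$.

For the analysis, we include the memberships of all seen nodes in the history. We halt step 2, before its next call, once (E1) or (E2) fails or $\epsilon_1k$ planted nodes have been seen.

**One call.** A call to `expand` makes at most $B$ queries. Using $w$ in place of $u$ changes the law of one scalar by at most $\mu\epsilon_1$ in total variation. By Lemma C.1, for large $k$ and given the history, a call is therefore within total variation $B(2a+\mu)\epsilon_1$ of the filter on the tree. The tree has law $\mathbb P_1$ if the call's root is planted. Otherwise it has law $\mathbb P_0$ and no node counts as planted. Since at most $B$ nodes are returned, the mean numbers of returned nodes of each type are within $\delta$ of their values on the tree.

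Call a call *planted* if its root is. By (10) and Azuma's inequality, there is a constant $b>0$ with the following property. The probability that the next $Z$ planted calls are completed and return fewer than $AZ$ planted nodes is at most $e^{-bZ}$.

**One round.** A *level* is one pass through the loop. A *round* is the sequence of levels with a given value of $m$. Put $y=\lceil3\sqrt{mk}\rceil$, so that $m\le y\le k$ when $\epsilon_0$ is small. A completed level with $Z$ planted calls is *good* if:

1. it returns at least $AZ$ planted nodes, and
2. it ends the round in case $Z\ge2y$.

Suppose that $Z\ge2y$. Except with probability $e^{-by}$, the first $y$ planted calls return at least $y$ planted nodes. Let $P$ consist of $y$ of them. Each has a queried neighbor and stays unqueried throughout the level. Let $P'$ be the roots of the next $y$ planted calls.

At this moment no pair in $P\times P'$ has been examined. The number of nodes of $P$ with a neighbor in $P'$ is therefore binomial, with mean
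$$y\big(1-(1-a/k)^y\big)\ge y^2/(2k)\ge4m.$$
It is at least $2m$ except with probability $e^{-m/2}$. All of $P'$ is queried during the level, so in that case the round ends.

By (E2), every round after the first starts with exactly $m$ nodes, all planted. While levels are good, level $j$ of a round has at least $A^jm$ planted calls, and condition 2 is invoked at most once per round. The probability that some completed level is not good is thus at most
$$\sum_{m=m_0,2m_0,\dots}\Big(e^{-bm}+e^{-m/2}+\sum_{j\ge0}e^{-bA^jm}\Big).$$
This is at most $\epsilon/4$ for large $m_0$.

**The run is not halted.** Suppose that all completed levels are good. Within a round, the levels before the latest have geometrically increasing numbers of planted calls, each below $2y$. The latest has at most $2By$. So the round makes at most $2yA/(A-1)+2By$ planted calls.

By (E2), the other calls query no planted node. Summing over $m<\epsilon_0k$, at most $\sqrt k+O(\sqrt{\epsilon_0}\,k)$ planted nodes are queried, where the constant depends only on $A$ and $B$. Choose $\epsilon_0$ so that this is below $\epsilon_1k/(2a)$. On (E1)–(E3), the run is then never halted. Step 2 ends with a set $U\subseteq K$ of at least $\epsilon_0k$ unqueried nodes, and with fewer than $\epsilon_1k$ planted nodes seen.

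**Cost of step 2.** Give weight $D$ to planted nodes and weight 1 to the others. By (10), the expected weight of the list grows by a factor of at most $A^\rho$ per level within a round. If levels are good, the round ends by level $\lceil\log_A(2y/m)\rceil$. The expected number of calls up to that level is $O(m(k/m)^{\rho/2})$. Since $\kappa_\tau\ge1$,
$$m(k/m)^{\rho/2}\le k^{\kappa_\tau}(m/k)^{\kappa_\tau-\rho/2}.$$
The sum over rounds is geometric and equals $O(k^{\kappa_\tau})$. Markov's inequality gives the required cost, with additional failure probability $\epsilon/4$.

**Steps 3 and 4.** Step 3 queries only nodes within distance $r_1$ of $K$. Counting paths shows that their expected number is at most $k\sum_{i\le r_1}(2c)^i$. So this step costs $O(k)$, except with probability $\epsilon/4$.

Condition on $K$ and on the history at the end of step 2. Choose a set $K'$ of $\lfloor(1-\epsilon_1)k\rfloor$ unseen planted nodes. The edges inside $K'$ and between $K'$ and $U$ are still independent, each with probability $a/k$.

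Call $v\in K'$ *deep* if it is the middle node of a path with $2r_1-1$ nodes inside $K'$. The root of a tree has this property whenever two of its children have infinite lines of descent. By (F5), there are at least $(\psi-\epsilon/2)k$ deep nodes with probability $1-o(1)$.

Fix one such path for each deep node $v$, using only the edges inside $K'$. Except with probability $2e^{-\epsilon_0(r_1-1)}$, both halves of the path contain a neighbor of $U$. The previously seen nodes are connected by revealed edges and avoid $K'$. So in that case $v$ lies on a cycle. Step 3 queries every node of this cycle that is in $K'$, and hence $v$ is returned. For large $r_1$, Markov's inequality shows that at most $\epsilon k/2$ deep nodes are missed, except with probability $\epsilon/4$. ∎

**Starting lists.** Query all nodes at distance less than $r_0$ from the seed. Assign each node at distance $r_0$ to $U$ or $U'$ by a fair coin. By Lemma C.1, this neighborhood agrees with the tree with probability $1-o(1)$.

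Take $m_0$ large enough for Lemma B.2 and for $(1-\zeta)^{m_0}\le\epsilon$. By (F4), we can choose constants $r_0$ and $C_1$ so that the following holds with probability at least $\zeta-\epsilon$. Both lists contain at least $m_0$ planted nodes, and at most $C_1$ nodes have been seen.

It remains to supply $w$. Each construction below succeeds with probability at least $\zeta-O(\epsilon)$, and we rescale $\epsilon$ at the end.

**Ignoring the attributes.** For $\mu=0$, the filter does not read the attributes, and $\Lambda>1$ on $[1,\theta/(\theta-1))$. The resulting algorithm is therefore valid for all $\mu$ and $d$. Letting $\tau$ approach $\theta/(\theta-1)$ shows that $k^{\theta/2+\epsilon}$ queries always suffice. This proves the upper bound in Theorem 3.5, part 2, and in Theorem 3.4 when $d\ge k^{1/2-o(1)}$.

**Trying every direction.** Let $\mu<\mu_c$ and $d=o(\log k)$, and take $\tau<t_*$ close to $t_*$. The unit sphere has an $\epsilon_1$-net of size $e^{O(d)}=k^{o(1)}$. Run Algorithm 1 from $U$ once for each $w$ in the net. Each run ignores the other runs and is cut off at the budget of Lemma B.2. Return the union of the outputs.

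Lemma B.2 applies to the net point nearest to $u$. Lemma C.2, applied to all runs together, shows that the union lies in $K$. This proves Theorem 3.5, part 1.

**Learning the direction.** Let $\mu>\mu_c$ and $\gamma<1/2$. Fix $\mu'\in(\mu_c,\mu)$. Use the test of Lemma C.4 for signal $\mu'$, with $i=\lceil2\log_2\log k\rceil$. Its depth is $h'=O(\log\log k)$, and its $\mathbb P_0$-probability is at most $2^{-\log^2k}$. Take a net $\mathcal N$ of size $e^{O(d)}$ such that every $u$ has a point $w^*\in\mathcal N$ with $\langle w^*,u\rangle\ge\mu'/\mu$.

Run Algorithm 2 from $U'$. On the tree, Markov's inequality shows that with probability $1-o(1)$ it makes $d^\theta\log^{O(1)}k$ queries, of which $d\log^{O(1)}k=o(\sqrt k)$ are planted. By Lemma C.1 we may analyze it on the tree. In particular, it leaves $U$ unqueried.

Let $M$ be the number of planted nodes at depth $H$. The planted descendants of $U'$ survive with probability at least $1-\epsilon$. On survival, (F4) gives $M/d\to\infty$ in probability.

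Condition on the forest and its memberships down to depth $H$. The subtrees below are independent. In direction $w^*$ the signal is at least $\mu'$, and the test is increasing in the scalars. So each planted node passes with probability at least the constant $\pi$ of Lemma C.4. Hence $|S_{w^*}|\ge\pi M/2$ with probability $1-o(1)$.

For each $w$, the number of unplanted nodes in $S_w$ is binomial with mean at most $p_k=k^{O(1)}2^{-\log^2k}=o(1)$. It is at least $d$ with probability at most $p_k^d$. Since $|\mathcal N|p_k^d\to0$, with probability $1-o(1)$ every $S_w$ has fewer than $d$ unplanted nodes.

The largest set $S$ therefore satisfies $|S|/d\to\infty$ and $|S\cap K|\ge|S|/2$. No test reads an attribute at depth $H$. Consequently
$$\sum_{v\in S}X_v=\mu|S\cap K|\,u+\sqrt{|S|}\,Z,$$
where $Z$ is $N(0,I_d)$ given $S$ and the memberships. The ratio of the norms of the second and first terms is of order $\sqrt{d/|S|}$ in probability. So the returned vector $w$ satisfies $\|w-u\|\le\epsilon_1$ with probability $1-o(1)$.

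Now run Algorithm 1 from $U$ with this $w$. Since $\mu>\mu_c$, Lemma B.2 applies with $\tau=2$. The total number of queries is
$$O(k)+d^\theta\log^{O(1)}k .$$
This completes the proof of Theorem 3.4. ∎

### B.4 Proof of Proposition 3.6

*Part 1.* By (A2), it is enough to show that $\Lambda(t)\le1$ for some $t\in(1,2]$ implies $\Lambda(2)\le1$.

From $\Lambda_0(t)=a^tc^{1-t}\le1$ and $c<a^3$ we get $t>3/2$. Hence $s=(2-t)/(3-t)$ is less than $1/3$. Note that $2=(1-s)t+3s$.

Put $x_h=\Lambda_h(2)$ and $y_h=\Lambda_h(3)$. We prove by induction that $x_h,y_h\le1$. This holds at $h=0$ because $\Lambda_0$ is decreasing. Since $\phi_2(x)=x^2$ and $\phi_3(x)=3x^2+x^3$, equation (4) gives
$$y_{h+1}=\frac c{a^3}\,x_{h+1}^3\exp\big(c\eta^3\,\mathbb E_0(L_h-1)^3\big)\le\frac c{a^3}\,x_{h+1}^3e^{y_h}\le x_{h+1}^3 .$$
By log-convexity,
$$x_{h+1}\le\Lambda_{h+1}(t)^{1-s}y_{h+1}^s\le x_{h+1}^{3s}.$$
As $3s<1$, it follows that $x_{h+1}\le1$, and then that $y_{h+1}\le1$.

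*Part 2.* The maximum over $t>1$ of the right side of (5) is $(\sqrt{\log c}-\sqrt{\log a})^2$. It is attained where $1-1/t=\sqrt{\log a/\log c}$. Since $\Lambda\ge g$, this gives the upper bound on $\mu_c$.

Replacing $(a,c)$ by $(ea,ec)$ multiplies $g$ by $e$. When $c\ge e^3a^4$, the corresponding maximizer is at most 2. So (A3) gives the lower bound.

Finally, let $\mu<\mu'<\mu_c$. By (A4), (A3) and (5),
$$\frac1{t_*(\mu)}\ge\frac1{t_*(\mu')}\ge\frac{\mu'^2}{2\log c}.$$
Let $\mu'\uparrow\mu_c$, and put $x=\log(ea)/\log(ec)$. We obtain $1/t_*(\mu)\ge(1-\sqrt x)^2\ge1-2\sqrt x$. Hence $\kappa(\mu)\ge1/(4\sqrt x)$. ∎

### B.5 Proofs of Corollary 3.7 and Proposition 3.8

The output of flow diffusion is the set of nodes that it pushes. It can be run by querying the seed, and then querying the neighbors of each node when that node is first pushed. By a binomial tail bound, with probability $1-o(1)$ none of the first $N_0$ queries reveals more than $\log k$ unqueried neighbors. On this event, a run whose output has at most $k^{\kappa-\epsilon}$ nodes ends within $k^{\kappa-\epsilon/2}$ queries. That many queries fail, which proves the corollary.

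For the proposition, note that $\mu^2\le\log c$. So for each fixed $t\in(1,2)$,
$$\log g(t)\le t\log a-(t-1)(1-t/2)\log c\to-\infty .$$
By (A3), $\Lambda(t)\le1/2$ for large $n$. Let $N=n^{1/3}$ and take $t$ close to 1. Part 1 of Lemma B.1 gives $\mathbb E|S\cap\xi|\le k^{1/4}$. Apply Markov's inequality and Lemma C.1 with $M=\lceil k^{1/3}\rceil$. Both error terms in that lemma tend to zero. ∎

## Appendix C: Technical lemmas

We use the following standard facts.

**(F1) Hypercontractivity [Nel73].** If $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $rI$, and $f\ge0$, then $\mathbb Ef(Y)f(Y')\le\|f(Y)\|_{1+|r|}^2$.

**(F2)** If $r$ is the inner product of two independent uniform unit vectors in $\mathbb R^d$, then $\mathbb Ee^{s|r|}\le2e^{s^2/(2d)}$. This follows from symmetry and the moment bound $\mathbb Er^{2j}\le(2j-1)!!/d^j$.

**(F3) Cramér's theorem [CP11].** For i.i.d. real variables $Y_i$ and every real $x$,
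$$\lim_{j\to\infty}\frac1j\log\mathbb P(Y_1+\dots+Y_j\ge jx)=\inf_{y\ge0}\big(\log\mathbb Ee^{yY_1}-yx\big).$$

**(F4) Branching processes [AN72].** Let $Z_j$ be a Galton–Watson process with mean $\alpha>1$ and finite variance. Then $Z_j/\alpha^j$ is bounded in $L^2$ and converges almost surely to a limit that is positive on survival. The total size of a subcritical Poisson Galton–Watson tree has a finite exponential moment.

**(F5) Local convergence [Hof24, Chapter 2].** Consider Erdős–Rényi graphs whose mean degree tends to $a'$, and a property of rooted neighborhoods of a fixed radius. The fraction of nodes with this property converges in probability to its probability in the Poisson$(a')$ Galton–Watson tree.

**Lemma C.1 (Comparison with the tree).** Condition on $u$, on the replies so far, and on the memberships of all seen nodes. Suppose that $\nu$ nodes have been seen, of which $\nu_1$ are planted. A first query at a seen node $v$ can be coupled with a query at a tree node of the same type. Except with probability
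$$\mathbf 1\{v\in K\}\frac{a(\nu_1+a)}k+\frac{2c(\nu+k+c)}n,$$
all unqueried neighbors of $v$ are new, and they match the children in number and type.

Consequently, any algorithm making $N$ queries can be coupled with a tree algorithm up to its $M$-th planted query, except with probability
$$O\big(a^2M^2/k+c^2N(N+k)/n\big).$$
The implied constant is absolute.

*Proof.* Given the history and $K$, the pairs with no queried endpoint are independent and have their original edge probabilities. The attribute of $v$ also has its original law. Given the history alone, the unseen part of $K$ is a uniform subset of the unseen nodes, by symmetry. So the names of new neighbors carry no information.

Let $v\in K$. Add dummy trials for queried nodes and for $v$ itself, so that there are $k$ edge trials inside $K$ and $n-k$ outside. Some trial belonging to a seen node succeeds with probability at most $a\nu_1/k+c\nu/(n-k)$. The total variation distance between Binomial$(m,p)$ and Poisson$(mp)$ is at most $mp^2$. Replacing the two counts by Poisson variables therefore costs at most $a^2/k+c^2/(n-k)$.

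For $v\notin K$, the trials outside $K$ are treated in the same way. An edge to an unqueried node of $K$ has probability at most $ck/(n-k)$. Since $n\ge2k$, the first claim follows.

An unseen node chosen by the algorithm is planted with probability at most $\min(1,k/(n-\nu))\le2(k+\nu)/n$. A tree algorithm imitates such a query by generating an unplanted tree from its own random bits. It generates the names of nodes in the same way.

In the tree run stopped at the $M$-th planted query, the final counts satisfy $\mathbb E\nu_1\le1+aM$ and $\mathbb E\nu\le1+(c+1)N$. Summing the errors over at most $M$ planted queries and $N$ queries in all gives the second claim. ∎

**Lemma C.2 (Collisions certify membership).** Under Assumption 3.2, consider an algorithm that makes at most $N_0=k^{\theta/2+1/4}$ queries, all at seen nodes. Fix $\epsilon_1>0$. With probability $1-o(1)$:

- **(E1)** At most $3cN_0$ nodes are seen.
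- **(E2)** No query outside $K$ reveals an unqueried neighbor in $K$. No query reveals an unqueried neighbor outside $K$ that was already seen.
- **(E3)** As long as at most $\epsilon_1k/(2a)$ planted nodes have been queried, fewer than $\epsilon_1k$ have been seen.

On (E2), every unqueried node with two queried neighbors is in $K$, and so is every cycle of revealed edges.

*Proof.* The number of new nodes revealed by a query is conditionally dominated by a sum of independent Bernoulli variables with mean at most $2c$. A Chernoff bound gives (E1). While (E1) holds, each query violates (E2) with probability $O(N_0/n)$, and $N_0^2/n\to0$. On (E2), only planted queries reveal new planted nodes, and each reveals a number dominated by Binomial$(k,a/k)$. Another Chernoff bound gives (E3).

Orient each revealed edge away from the endpoint that was queried first. This orientation is acyclic. On (E2), each outside node has at most one incoming edge, and every revealed boundary edge points out of $K$. This proves the claim about unqueried nodes.

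A cycle lying wholly outside $K$ would have to be directed, which is impossible. In a cycle meeting both $K$ and its complement, consider a maximal run of $j$ outside nodes. It receives all $j+1$ cycle edges that touch it, which is also impossible. ∎

For a filter, let $\alpha$ be the mean number of selected planted nodes under $\mathbb P_1$. Let $\beta$ be the mean number of selected nodes under $\mathbb P_0$.

**Lemma C.3 (Existence of filters).**

1. If $\tau>1$ and $\Lambda>1$ on $[1,\tau]$, then some filter has $\alpha>1$ and $\beta<\alpha^{\tau/(\tau-1)}$.
2. If $\lambda<1$ and $\mu>\mu_c$, then some filter has $\alpha>\max(1,\beta)$.

*Proof.* By monotone convergence, it is enough to treat $B=\infty$. As in (6),
$$\alpha=\mathbb E_0\sum_{|v|=h}\eta^hW_{v,h}\mathbf 1\{\eta^hW_{v,h}\ge z\}\ge z\beta .$$

In part 2, set $\tau=2$. By (A1) and compactness, $\Lambda_R>1$ on $[1,\tau]$ for all large $R$. Fix such an $R$, and define
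$$F(y)=\log\Lambda_R(1+y),\qquad I(x)=\inf_{y\ge0}(F(y)-yx).$$
Take $h=j+R$ and $z=\frac12\eta^Re^{jx}$. By (3),
$$\alpha\ge c^h\,\mathbb E(\eta^hL'_h\cdots L'_0-z)_+ .$$

Now apply the martingale property and Jensen's inequality to each independent factor. This replaces $L_i'$ by a copy of $L_R$ for $i>R$, and by 1 for $i\le R$. Let $\Pi$ be $\eta^h$ times the resulting product of $j$ copies of $L_R$. Then
$$\alpha\ge c^h\,\mathbb E(\Pi-z)_+\ge\tfrac12c^h\,\mathbb E[\Pi\,\mathbf 1\{\Pi\ge2z\}]=\tfrac12a^h\,\mathbb P(Y_1+\dots+Y_j\ge jx).$$
Here the $Y_i$ are independent and have the $\mathbb P_1$-law of $\log(\eta L_R)$. Since $a\,\mathbb Ee^{yY_1}=e^{F(y)}$, fact (F3) gives
$$\alpha\ge e^{jI(x)-o(j)}.$$

For part 1, put $y_0=\tau-1$ and $x=\min(0,F'(y_0))$. The function $F$ is convex, and it is positive on $[0,y_0]$. If $x=0$, then $I(x)=\min_{[0,y_0]}F>0$. If $x<0$, then $I(x)=F(y_0)-y_0x$. In both cases $I(x)>-y_0x\ge0$. So for large $j$ we have $\alpha>1$ and $\alpha z^{y_0}>1$. Hence $\beta\le\alpha/z<\alpha^{1+1/y_0}$.

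For part 2, (A2) gives $\Lambda(2)=\infty$, so we may also require $F(1)>F(0)$. By convexity, $F(y)\ge F(0)+y(F(1)-F(0))$ for $y\ge1$. Since $F>0$ on $[0,1]$, we get $I(x)>0$ for some small $x>0$. For large $j$, both $\alpha$ and $z$ exceed 1, and so $\beta\le\alpha/z<\alpha$. ∎

**Lemma C.4 (Tests with very few false positives).** Let $\lambda<1$ and $\mu>\mu_c$. There are constants $\pi>0$, $h_1$ and $h_2$, and for each $i\ge1$ a test on the tree down to depth $h_1+ih_2$, with these properties. The test is increasing in the scalars and does not read the root's scalar. It passes with probability at least $\pi$ under $\mathbb P_1$, and at most $2^{-2^i}$ under $\mathbb P_0$.

*Proof.* Take the filter of Lemma C.3, part 2. Apply it at the root, then at each selected node, and so on for $j$ stages. Test 0 passes if at least $\alpha^j/2$ nodes are selected in the last stage. It is increasing because each $W_{v,h}$ is.

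Under $\mathbb P_1$, the selected planted nodes form a branching process with bounded offspring and mean $\alpha>1$. By (F4) and the Paley–Zygmund inequality, test 0 passes with probability at least some $\pi\in(0,\zeta)$ that does not depend on $j$. Under $\mathbb P_0$, Markov's inequality bounds its probability by $q_0=2(\beta/\alpha)^j$.

Let $Z_h$ be the number of planted nodes at depth $h$. Since $Z_h\to\infty$ with probability $\zeta>\pi$, we can choose $h_2\ge1$ with
$$\mathbb P(\mathrm{Binomial}(Z_{h_2},\pi)\ge2)\ge\pi.$$
Let $C\ge1$ be the second moment of the total number of nodes at depth $h_2$. Choose $j$ so that $Cq_0\le1/2$, and put $h_1=jh$.

Test $i+1$ passes if at least two nodes of depth $h_2$ pass test $i$ in their own subtrees. It is increasing and does not read the root's scalar. By induction, its $\mathbb P_1$-probability is at least $\pi$. A union bound over pairs shows that its $\mathbb P_0$-probability $q_{i+1}$ is at most $Cq_i^2$. Thus $Cq_{i+1}\le(Cq_i)^2$, and $q_i\le2^{-2^i}$. ∎
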